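\documentclass{amsart}
\usepackage{amssymb,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\data}{\mathcal{D}}
\newcommand{\sig}{\mathcal{P}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\el}{\mathsf{el}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\born}{\mathsf{born}}
\newcommand{\gone}{\mathsf{gone}}
\newcommand{\req}{\mathsf{req}}
\newcommand{\grt}{\mathsf{grt}}
\newcommand{\trunc}[2]{#1^{\le #2}}
\newcommand{\NEXP}{\textnormal{\textsc{NExpTime}}}
\newcommand{\TNEXP}{\textnormal{\textsc{2NExpTime}}}

\title{Synthesis of Fair Schedulers over Data Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reactive synthesis over infinite data is decidable for deterministic register automata, and for universal ones when the number of registers of the implementation is bounded. Neither result covers the fair arbitration of infinitely many clients: deterministic automata cannot express it, and finitely many registers cannot achieve it. We study specifications made of a deterministic register automaton with equality tests, which emits facts about the data in its registers, and a first-order sentence about the facts emitted infinitely often.

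We prove that realisability by implementations with unrestricted memory is decidable when the automaton has input-driven outputs and the sentence is universal. The problem is \NEXP-complete for every fixed positive bound on the arity of facts, and in \TNEXP{} in general. Under the same two assumptions, a specification is realisable if and only if it is realisable over every finite set of data, and it is then realised by a scheduler that only compares time stamps. Realisability by register transducers, with no bound on their registers, is decidable too. For unrestricted implementations, decidability is lost if outputs need not be input-driven, or if the sentence may be an implication between universal sentences.
\end{abstract}

\maketitle

\section*{Introduction}

Reactive synthesis asks for a system that meets a specification whatever its environment does. Over finite alphabets, the problem is decidable for all $\omega$-regular specifications~\cite{BL69}. The usual example is a server that must treat its clients fairly. To free this example from a fixed number of clients, one lets identifiers range over an infinite set of \emph{data} and writes specifications as \emph{register automata}~\cite{KF94}.

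Exibard, Filiot and Reynier~\cite{EFR21} showed that the synthesis of register transducers is undecidable for nondeterministic and for universal register automata. It is decidable for deterministic automata with \emph{input-driven outputs}, where every output datum is the content of a register. It is also decidable for universal automata once the number of registers of the transducer is fixed~\cite{KMB18,EFR21}.

These results leave out a basic task. Suppose that two clients ask for a resource at each step and that only one can have it. We want \emph{strong fairness}: a client that asks infinitely often is served infinitely often. This requirement concerns all clients at once, so it is beyond deterministic register automata. No register transducer meets it, so bounded synthesis fails for every bound. Yet there is a simple solution, which is to serve the client that has waited longer. We show that requirements of this kind are decidable, and that comparing waiting times is always enough.

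\subsubsection*{Contributions}
We let a deterministic register automaton emit facts, such as $\req(d)$ or $\mathsf{conflict}(d,d')$, about the contents of its registers. The facts emitted infinitely often form a relational structure, which must satisfy a first-order sentence $\Phi$. Strong fairness is the sentence $\forall x\,(\req(x)\to\grt(x))$. Parity conditions only need nullary predicates.

Our main result (Theorem~\ref{thm:main}) concerns automata with input-driven outputs and \emph{arbitrary universal} sentences, with any number of variables and predicates of any arity. For these, realisability is decidable with no restriction on the implementation. Every realisable specification has an implementation of one fixed shape. It keeps a time stamp for each fact, and chooses its output from a finite table indexed by the relative order of the stamps that concern the current registers. Moreover, realisability over the infinite domain is equivalent to realisability over all finite domains. The algorithm therefore also decides whether the classical synthesis problem has a solution for every number of clients.

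Neither assumption can be dropped. In~\cite{EFR21}, input-driven outputs serve to exclude corner cases. Here they separate decidability from undecidability, already for the single sentence above (Theorem~\ref{thm:outputs}). An implication between two universal sentences also gives undecidability (Theorem~\ref{thm:assume}). Finally, under the two assumptions, one can decide whether finitely many registers suffice (Theorem~\ref{thm:rt}). Table~\ref{tbl} collects these results.

\begin{table}[ht]
\small
\begin{tabular}{llll}
\toprule
Outputs & Sentence & Implementations & Realisability\\
\midrule
input-driven & universal & unrestricted & decidable (Thm.~\ref{thm:main})\\
input-driven & universal & register transducers & decidable (Thm.~\ref{thm:rt})\\
arbitrary & universal & unrestricted & undecidable (Thm.~\ref{thm:outputs})\\
input-driven & universal $\to$ universal & unrestricted & undecidable (Thm.~\ref{thm:assume})\\
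\bottomrule
\end{tabular}
\medskip
\caption{Summary. The first problem is \NEXP-complete for bounded arity.}\label{tbl}
\end{table}

The proof goes through finite games in which the environment announces ranks for the facts in view. In these games the system has positional strategies, and Ramsey's theorem makes them depend only on the order of the ranks. The harder direction turns a winning strategy of the environment into one that plays actual data. It must make a single tuple of data violate $\Phi$, although the system sees which data are played and may treat them all differently. We achieve this with a tower of finite structures that is rebuilt during the play using the Ne\v{s}et\v{r}il--R\"odl theorem.

\subsubsection*{Related Work}
The closest result is the \textsc{ExpTime} procedure of~\cite{EFR21} for deterministic parity automata with input-driven outputs, which our class contains. Register-bounded synthesis has since been extended to ordered domains~\cite{EFK22}. Without a bound, undecidability already holds for winning sets given by nondeterministic automata with one register~\cite{LLPP26}. Implementations with unbounded storage are considered in~\cite{ESK14}, where the problem is undecidable and the algorithm is incomplete.

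Letting only one player choose data is known to restore decidability for parity conditions over $(\mathbb N,<)$~\cite{EFK21} and for a logic of past repetitions~\cite{FP18}. The challenge mechanism in Theorem~\ref{thm:outputs} adapts the undecidability proof of~\cite{EFK21}. The new point is that fairness produces an order where the domain has none. First-order synthesis over data words is studied in~\cite{BBLS20,GL23,GL24}, with positive results when the environment acts on boundedly many processes or the players act on disjoint ones. Parity games with atoms~\cite{KL19} have finitely many priorities, whereas our conditions involve infinitely many facts. To our knowledge, even the case of strong fairness had not been settled.

Time stamps are a form of the latest appearance record of Gurevich and Harrington~\cite{GH82}. Using Ramsey's theorem to make an algorithm order-invariant is familiar from distributed computing~\cite{NS95}. Lemma~\ref{lem:ramsey}(b) is a finite form of canonisation over constants~\cite{BPT13}.

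\section{Register Automata and Fairness Specifications}

\subsection{Register Automata and Implementations}
We use the model of~\cite{EFR21}. Fix a countably infinite set $\data$ of data, an element $d_0\in\data$, and finite sets $\Sigma_i,\Sigma_o$ of labels. Input letters are taken from $\Sigma_i\times\data$ and output letters from $\Sigma_o\times\data$. We write $[n]=\{1,\dots,n\}$.

A \emph{deterministic register automaton} (DRA) has finitely many states and a finite nonempty set $R$ of registers, which initially contain $d_0$. It alternates between input states and output states, starting with an input state. A transition carries a label, a test, and a set of registers that receive the current datum. A test is a Boolean combination of conditions $x^=$, for $x\in R$, stating that the current datum equals the content of $x$. Distinct transitions with the same source and label have incompatible tests. The DRA has \emph{input-driven outputs} if the test of every output transition has the form $x^=$.

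An \emph{implementation} is any function $I:(\Sigma_i\times\data)^+\to\Sigma_o\times\data$. Its \emph{behaviours} are the words $x_1\,I(x_1)\,x_2\,I(x_1x_2)\cdots$. A \emph{register transducer} is a deterministic implementation with finitely many states and registers, the latter initialised to $d_0$. At each step it compares the input datum with its registers, may store it, and outputs a label together with the content of a register. We call the environment Adam and the system Eve.

\subsection{Fairness Specifications}
Let $\sig$ be a finite relational signature, possibly with nullary symbols. A \emph{fact over} a set $X$ is an expression $f=P(x_1,\dots,x_n)$, where $P\in\sig$ has arity $n$ and $x_i\in X$. We put $\el(f)=\{x_1,\dots,x_n\}$.

\begin{defi}
A \emph{fairness specification} is a pair $(A,\Phi)$. Here $A$ is a DRA in which every output transition carries a set of facts over $R$, and $\Phi$ is a first-order sentence over $\sig$ with equality.

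An output transition \emph{emits} its facts, each register being replaced by its content before the transition. A fact is \emph{recurrent} in a run if it is emitted infinitely often. The \emph{limit} of the run is the structure with domain $\data$ whose true facts are the recurrent ones. An implementation \emph{realises} $(A,\Phi)$ if each of its behaviours has an infinite run whose limit satisfies $\Phi$.
\end{defi}

A sentence is \emph{universal} if it has the form $\forall x_1\dots\forall x_m\,\varphi$ with $\varphi$ quantifier-free and $m\ge1$. It fails in a structure if and only if it fails in some substructure with at most $m$ elements.

If $A$ has input-driven outputs and $D\ni d_0$ is a finite set of data, the \emph{instance over $D$} is obtained by restricting the input data and the quantifiers of $\Phi$ to $D$. It is an $\omega$-regular specification over a finite alphabet.

\begin{exa}\label{exa:arbiter}
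The automaton repeatedly reads two data $x,y$, and Eve then outputs one of them, say $z$. This emits $\req(x)$, $\req(y)$ and $\grt(z)$. The sentence is $\forall x\,(\req(x)\to\grt(x))$.

Eve can keep all clients seen so far in a list, serve the earlier of $x$ and $y$, and move it to the end. Each time a client loses, the number of clients ahead of it decreases, so the specification is realised.

No register transducer realises it. Feed the transducer pairwise distinct data. All but finitely many losers eventually disappear from its registers. Choose infinitely many losers, each arriving after the previous one has disappeared, and rename them all to the same unused datum. The transducer makes the same choices, and this client is never served.
\end{exa}

\section{Lower Bounds}

\subsection{Undecidability Results}

\begin{thm}\label{thm:outputs}
If outputs need not be input-driven, realisability is undecidable, even for the fixed sentence $\forall x\,(\req(x)\to\grt(x))$.
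\end{thm}

\begin{proof}
Given a deterministic two-counter machine, we build a specification that is realisable if and only if the machine does not halt from zero counters.

The automaton runs a sequence of \emph{trials}. At the start of a trial, Adam supplies a datum, which is stored in registers $z,x_1,x_2$. The automaton then follows the instructions of the machine, treating counter $i$ as zero when $x_i=z$. For an increment or a decrement of counter $i$, Adam supplies a datum $y$. He thereby claims that a pair $(a,b)$ is consecutive, where $(a,b)=(x_i,y)$ for an increment and $(a,b)=(y,x_i)$ for a decrement. Eve has three options.
\begin{enumerate}
\item She accepts. The trial continues with $x_i:=y$.
\item She ends the trial with the \emph{verdict} $(a,b)$.
\item She outputs a datum $c\notin\{a,b\}$. Adam then ends the trial with the verdict $(c,a)$ or $(b,c)$, as he chooses.
\end{enumerate}
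A verdict $(u,v)$ emits $\req(u)$ and $\grt(v)$. If a trial reaches the halting instruction, the run stops, so the specification is violated. Inputs not mentioned above are ignored, and outputs not mentioned carry the content of $z$.

Suppose that the machine halts, with counters at most $n$. Adam fixes distinct data $e_0,\dots,e_n$ and represents the value $i$ by $e_i$. In case (3), he chooses $(c,a)$ if $c$ precedes $a$ in this sequence, and $(b,c)$ otherwise. Every verdict then has the form $(e_i,v)$ with $v\notin\{e_0,\dots,e_i\}$. Eve has to end every trial by a verdict. For the least $i$ such that $\req(e_i)$ is recurrent, $\grt(e_i)$ is not recurrent, so she loses.

Suppose that the machine does not halt. Eve keeps a list of all data seen. She appends new data, and moves a datum to the end when it is granted. She plays (2) if $a$ is not strictly before $b$, plays (3) if some $c$ lies strictly between them, and accepts otherwise. Within a trial the list only grows at its end, so the position of $x_i$ minus that of $z$ is the true value of counter $i$. Hence the halting instruction is never reached. In every verdict $(u,v)$, either $v=u$ or $v$ is before $u$. Once a datum $u$ is no longer granted, each emission of $\req(u)$ decreases the number of data before $u$. So $\req(u)$ is not recurrent.
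\end{proof}

\begin{thm}\label{thm:assume}
For automata with input-driven outputs, realisability is undecidable for sentences $\Phi_1\to\Phi_2$ with $\Phi_1,\Phi_2$ universal and predicates of arity at most two.
\end{thm}

\begin{proof}
It is undecidable whether a finite set of Wang tiles has a doubly periodic tiling~\cite{GK72}. The automaton holds a datum $x$, initially $d_0$. Eve chooses a direction $E\in\{H,V\}$, and Adam answers with a datum $y$ and a tile $t$. The facts $E(x,y)$ and $T_t(y)$ are emitted. Eve may also \emph{mark} $y$, which emits $M(y)$ and a nullary fact $M_0$. Then $x:=y$.

The sentence $\Phi_1$ says that $H$ and $V$ are partial functions, that their two compositions agree wherever both are defined, that each datum has at most one tile, and that tiles match along $H$ and $V$. The sentence $\Phi_2$ is $\forall x\,(M_0\wedge\neg M(x))$.

If a periodic tiling exists, Adam answers according to a tiled finite torus. Then $\Phi_1$ holds, and $\Phi_2$ fails because only finitely many data occur.

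Otherwise, Eve marks exactly the first occurrence of each datum, and alternates the two directions on successive visits to the same datum. If infinitely many data occur, $\Phi_2$ holds. If finitely many occur and $\Phi_1$ holds, then $H$ and $V$ are commuting total functions on the finite nonempty set of data visited infinitely often. For $x$ in this set, the tiles of the data $H^iV^j(x)$ form a tiling of $\mathbb N^2$ that is eventually periodic in both directions. This gives a periodic tiling, a contradiction.
\end{proof}

\subsection{Hardness of the Universal Case}

\begin{prop}\label{prop:hard}
For input-driven outputs and universal sentences, realisability is \NEXP-hard, even with unary predicates and two variables.
\end{prop}

\begin{proof}
Tiling the $2^n\times2^n$ square with a prescribed corner tile, for $n$ in unary, is \NEXP-hard~\cite{BGG97}. Adam repeatedly supplies a datum $x$ followed by bits $b_1,\dots,b_{2n}$, which emits the facts $B_{i,b_i}(x)$. Eve then chooses a tile $t$, which emits $T_t(x)$.

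Say that $x$ has an \emph{address} if, for each $i$, exactly one of $B_{i,0}(x)$ and $B_{i,1}(x)$ holds in the limit. The sentence says that data with adjacent addresses only carry matching tiles, and that data with the corner address only carry the prescribed tile. It has polynomial size.

If a tiling exists, Eve answers according to it. A datum with an address is eventually always supplied with that address, so the sentence holds. Conversely, let Adam cycle through all addresses, using a separate datum for each. Against a correct implementation, choosing one recurrent tile for each of these data gives a tiling.
\end{proof}

\section{Synthesis from Universal Fairness Specifications}

From now on, $A$ has input-driven outputs and $\Phi$ is universal with $m$ variables. Stamp schedulers are defined in Section~\ref{sec:arena}.

\begin{thm}\label{thm:main}
For a fairness specification with input-driven outputs and a universal sentence, the following are equivalent:
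\begin{enumerate}
\item it is realisable;
\item its instance over every finite set $D\ni d_0$ is realisable;
\item it is realised by a stamp scheduler.
\end{enumerate}
These conditions are decidable in \TNEXP, and a scheduler can be computed when they hold. For every fixed bound $b\ge1$ on the arity, the problem is \NEXP-complete.
\end{thm}

\subsection{Arenas and Stamp Schedulers}\label{sec:arena}
We may assume that every input letter can be read and that every output state has a transition. Indeed, missing moves can be sent to a sink that keeps emitting a new nullary fact, which $\Phi$ forbids.

Let $r=|R|+1$, and call the elements of $[r]$ \emph{cells}. We represent a valuation of $R$ by a tuple $\bar d$ of $r$ pairwise distinct data and a map $\pi:R\to[r]$. Initially $\pi$ is constantly $1$ and $\bar d$ is a fixed tuple $\bar d^{\,0}$ starting with $d_0$. An input datum that does not occur in $\bar d$ is \emph{loaded} into the least cell outside the image of $\pi$. Nothing else changes $\bar d$, since assignments only update $\pi$. The transition taken on an input depends only on the state, on $\pi$, on the label, and on the cell of the datum.

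This gives a finite \emph{arena}. Its set $V$ of vertices consists of the pairs (output state, $\pi$) and an initial vertex $v_0$. The \emph{actions} at a vertex are the transitions of its state, and $v_0$ has a single action that emits nothing. An action $a$ has a set $\ev(a)$ of facts over $[r]$. It also has a nonempty set $\nxt(a)\subseteq V\times\{0,\dots,r\}$ describing the possible effects of the next input: the new vertex and the cell loaded, with $0$ for none.

A round from $(v,\bar d)$ goes as follows. Eve picks an action $a$ at $v$, and $\ev(a)$ is emitted with cells replaced by their contents. Adam picks $(v',j)\in\nxt(a)$. If $j\neq0$, he replaces $d_j$ by a datum outside $\bar d$. The specification is realisable if and only if Eve can ensure, from $(v_0,\bar d^{\,0})$, that the limit satisfies $\Phi$. The same holds for the instance over any $D$ containing $\bar d^{\,0}$, with Adam restricted to $D$.

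Extend $\sig$ to $\sig^+$ by two unary predicates. The facts $\born(d)$ are never emitted. The fact $\gone(d_j)$ is emitted when $d_j$ is replaced. From now on, facts are over $\sig^+$ unless we call them $\sig$-facts. Let $\At$ be the set of facts over $[r]$, which we call \emph{atoms}. A fact over $\data$ is \emph{visible} when all its elements are in the cells, so visible facts correspond to atoms.

\begin{defi}
A \emph{policy} is a function $F$ that maps each vertex $v$ and each total preorder on $\At$ to an action at $v$.

The \emph{stamp scheduler} of $F$ numbers the rounds $r,r+1,\dots$ and maintains \emph{stamps} on facts. Initially $\born(d^{\,0}_j)$ has stamp $j$, and the other visible facts have stamp $1$. At the end of round $t$, stamp $t+1$ is given to the facts emitted in that round and to those that have just become visible for the first time. In each round, the scheduler applies $F$ to the current vertex and to the preorder given by the stamps of the visible facts.
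\end{defi}

The stamp of $\born(d)$ records the first appearance of $d$, so these stamps are pairwise distinct. In Example~\ref{exa:arbiter}, a suitable policy serves a client whose fact $\grt$ has the least stamp.

\subsection{Ranked Games}
A \emph{ranking} is a map $\lambda:\At\to[N]$ that is injective on the atoms $\born(j)$. The \emph{ranked game} $G_N$ is played without data. Its positions are pairs $(v,\lambda)$, and it starts at $v_0$ with a ranking chosen by Adam. At $(v,\lambda)$, Eve picks an action $a$, and Adam picks $(v',j)\in\nxt(a)$ and any ranking $\lambda'$. We call $(v,\lambda,a,j,v',\lambda')$ a \emph{step}. It emits the atoms of $\ev(a)$, and also $\gone(j)$ if $j\ne0$.

For a map $\chi$ with values in $\mathbb N\cup\{\infty\}$, the \emph{truncation} $\trunc{\chi}{\ell}$ replaces all values above $\ell$ by $\infty$. The \emph{level} of a step is the least $\ell$ such that
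\begin{itemize}
\item some emitted atom $\alpha$ has $\lambda(\alpha)\le\ell$, or
\item $\trunc{\lambda}{\ell}$ and $\trunc{(\lambda')}{\ell}$ differ on an atom that does not mention $j$.
\end{itemize}
The level is $\infty$ if there is no such $\ell$. Thus, as long as levels exceed $\ell$, visible facts of rank at most $\ell$ keep their ranks and are not emitted.

An \emph{$\ell$-structure} is a finite set with a \emph{colouring} of the facts over it by $\{1,\dots,\ell,\infty\}$. Substructures are induced, and embeddings are injections that preserve colours. A fact of colour $\infty$ is \emph{free}. A nonempty subset $Y$ is \emph{violating} if $\Phi$ fails in the structure on $Y$ whose true facts are the free $\sig$-facts. The free facts are those that Adam intends to make recurrent.

An \emph{$\ell$-witness} is a violating $\ell$-structure $X=C\uplus X'$, with $C\subseteq[r]$ and $|X'|\le m$, in which no fact $\born(x)$ with $x\in X$ and no fact $\gone(j)$ with $j\in C$ is free. The set $C$ stands for the cells whose contents stay forever. For $C\subseteq Y\subseteq X$, a step starting with the ranking $\lambda$ \emph{displays $Y$ via $h$} if $h$ is an embedding of $Y$ into $([r],\trunc{\lambda}{\ell})$ that is the identity on $C$.

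\begin{defi}
For $\ell\in[N]$, a set $J$ of steps is \emph{$\ell$-faulty} if all its steps have level above $\ell$ and there is an $\ell$-witness $X=C\uplus X'$ such that:
\begin{enumerate}
\item[(F1)] some step of $J$ displays $C$;
\item[(F2)] every cell outside $C$ is loaded by some step of $J$;
\item[(F3)] for every free $\sig$-fact $g$ of $X$, some step of $J$ displays $C\cup\el(g)$ via some $h$ and emits $h(g)$.
\end{enumerate}
Adam wins a play of $G_N$ if the set of steps taken infinitely often is $\ell$-faulty for some $\ell$.
\end{defi}

Condition (F3) is generous to Adam. Different facts of $X$ may be displayed at different steps, and only their ranks are required to fit together.

\subsection{From Ranked Games to Schedulers}
A policy is a positional strategy in every $G_N$, through the preorder induced by $\lambda$. We use the following fact about Muller games on finite graphs: they are determined, and if Adam's winning sets are closed under union, then Eve has a positional winning strategy whenever she wins~\cite{Zie98}.

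\begin{lem}\label{lem:policy}
If Eve wins every $G_N$, then a single policy wins every $G_N$.
\end{lem}

\begin{proof}
If $J$ is $\ell$-faulty and $J'$ is $\ell'$-faulty with $\ell\le\ell'$, then $J\cup J'$ is $\ell$-faulty, because (F1)--(F3) pass to supersets. So Eve wins every $G_N$ positionally.

Fix $n$, take $N$ large, and fix a positional winning strategy in $G_N$. A ranking is determined by its image and its preorder. Colour each subset of $[N]$ of size at most $|\At|$ by the table of the actions chosen at the rankings with that image, indexed by vertex and preorder. The number of colours does not depend on $N$. By Ramsey's theorem, there are $n$ ranks on which the action depends only on the vertex and the preorder. This defines a policy.

Any increasing map $[n]\to[N]$ sends faulty sets to faulty sets. Hence this policy wins $G_n$, and also $G_{n'}$ for all $n'\le n$. There are finitely many policies, so one of them works for every $n$.
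\end{proof}

\begin{lem}\label{lem:sound}
If a policy $F$ wins every $G_N$, its stamp scheduler realises the specification.
\end{lem}

\begin{proof}
Suppose that the limit of some play of the scheduler falsifies $\Phi$. Let $v_t$ be the vertex in round $t$ and $\lambda_t$ the ranking given by the stamps. These define a sequence of steps consistent with $F$, although with unbounded ranks.

Let $C$ be the set of cells loaded finitely often, and identify them with their final contents. Add at most $m$ data to $C$ to get a set $X$ on which the limit falsifies $\Phi$. Colour a fact over $X$ by $\infty$ if it is recurrent. Otherwise colour it by its final stamp, or by $1$ if it is never stamped. Let $\ell$ be the largest finite colour. Then $X$ is an $\ell$-witness.

Only finitely many facts ever have a stamp at most $\ell$, and after round $\ell$ such a fact loses that stamp when it is emitted. So there is a round $t_0>\ell$ from which no fact with stamp at most $\ell$ is emitted, no cell of $C$ is loaded, and the non-recurrent facts over $X$ receive no new stamp. From $t_0$ on, all steps have level above $\ell$. Moreover, the truncated stamp of every visible fact over $X$ equals its colour. Hence every such step displays $C$, and every emission of a recurrent $\sig$-fact $g$ over $X$ satisfies (F3) for $g$.

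The pair $(v_t,\trunc{\lambda_t}{\ell})$ takes finitely many values. Choose $t'>t\ge t_0$ where it takes the same value, so far apart that (F1)--(F3) are met by the rounds $t,\dots,t'-2$. In the step of round $t'-1$, replace $\lambda_{t'}$ by $\lambda_t$. Its level is still above $\ell$, and we obtain a loop whose set of steps is $\ell$-faulty. Playing until round $t$ and then repeating this loop defeats $F$ in $G_{t'}$, a contradiction.
\end{proof}

\subsection{From Ranked Games to Finite Instances}
We now show that Adam can turn a win in $G_N$ into an actual violation. We rely on the following theorem, obtained by applying its usual statement once for each isomorphism type of size at most $b$.

\begin{thm}[Ne\v{s}et\v{r}il--R\"odl~\cite{NR77}, Abramson--Harrington~\cite{AH78}]\label{thm:NR}
Let $B$ be a finite linearly ordered structure over a finite relational signature, and let $b,c\in\mathbb N$. There is a finite linearly ordered structure $B'$ with the following property. For every partition into $c$ classes of the subsets of $B'$ of size at most $b$, there is an induced copy of $B$ in which any two such subsets that are isomorphic as ordered structures lie in the same class.
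\end{thm}

An $\ell$-structure $M$ is \emph{$k$-saturated} if, for every substructure $Y$ of $M$, every extension of $Y$ with at most $k$ elements embeds into $M$ by a map fixing $Y$ pointwise. Every $\ell$-structure has a finite $k$-saturated extension, by the usual argument for extension axioms~\cite{Fag76}. Add $n$ elements and colour the new facts at random. There are polynomially many one-point extensions to realise, and each is missed with probability exponentially small in $n$.

Let $K$ be a subset of an $\ell$-structure $H$. A set $W$ of facts is \emph{canonical in $H$ over $K$} if $f\in W\Leftrightarrow h(f)\in W$ whenever
\begin{itemize}
\item $f$ is a fact over $H$, and the facts $\born(x)$ for $x\in\el(f)\setminus K$ have pairwise distinct colours;
\item $h$ embeds $K\cup\el(f)$ into $H$ and fixes $K$ pointwise.
\end{itemize}

\begin{lem}\label{lem:ramsey}
For all $\ell\ge1$, $n$ and $k$, the following hold for all large enough $k'$.
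\begin{enumerate}
\item[(a)] Let $H$ be a $k'$-saturated $(\ell-1)$-structure. Let $Y$ be an $\ell$-structure with at most $n$ elements whose truncation to $\ell-1$ is a substructure of $H$. Then $Y$ extends to a $k$-saturated $\ell$-structure whose truncation is a substructure of $H$.
\item[(b)] Let $M$ be a $k'$-saturated $\ell$-structure, $K$ a subset with at most $n$ elements, and $W$ a set of facts. Then $M$ has a $k$-saturated substructure $H\supseteq K$ in which $W$ is canonical over $K$.
\end{enumerate}
\end{lem}

\begin{proof}
There are finitely many possibilities for $Y$ and $K$ up to isomorphism, so it suffices to find $k'$ for each of them.

For (a), take a $k$-saturated extension of $Y$. If $k'$ is at least its size, its truncation embeds into $H$ over $Y$.

For (b), take a $k$-saturated extension $K\uplus B$ of $K$. Order $B$ so that the colours of the facts $\born(x)$ are nondecreasing. Regard $B$ as an ordered relational structure, with one relation for each predicate, each finite colour, and each way of filling a proper subset of the arguments with elements of $K$. Let $b$ be the largest arity. Let $B'$ be given by Theorem~\ref{thm:NR}, where $c$ is the number of sets of facts over $K\uplus[b]$.

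Turn $K\uplus B'$ into an $\ell$-structure extending $K$, by giving each new fact the least colour whose relation holds, or $\infty$ if none does. If $k'\ge|K|+|B'|$, we may assume that it is a substructure of $M$. Classify each $Z\subseteq B'$ of size at most $b$ by the facts of $W$ over $K\cup Z$, naming the elements of $Z$ by their positions in the order. Let $H$ consist of $K$ and the resulting copy of $B$. It is isomorphic to $K\uplus B$, hence $k$-saturated. For $f$ and $h$ as in the definition of canonicity, $h$ is increasing on $\el(f)\setminus K$, because it preserves the distinct colours of $\born$. This set and its image are therefore in the same class.
\end{proof}

\begin{prop}\label{prop:lift}
If Adam wins some $G_N$, then some finite instance is unrealisable.
\end{prop}

\begin{proof}
Let $k_N=(N+2)r+m$. For $\ell=N,\dots,1$, apply Lemma~\ref{lem:ramsey} with $n=Nr$: choose $k'_\ell$ from $k_\ell$ by (b), and then $k_{\ell-1}\ge k_N$ from $k'_\ell$ by (a). Let $D$ be a finite set of at least $k_0$ data containing $\bar d^{\,0}$. With all facts free, it is a $k_0$-saturated $0$-structure $H_0$. Put $K_0=\varnothing$. We give a strategy for Adam in the instance over $D$, in which he simulates a play of his winning strategy in $G_N$.

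\medskip\noindent\emph{The tower.}
For each $\ell\in[N]$, Adam maintains the following objects.
\begin{itemize}
\item A $k'_\ell$-saturated $\ell$-structure $M_\ell\supseteq K_{\ell-1}$ whose truncation is a substructure of $H_{\ell-1}$.
\item For each violating subset of $M_\ell$ that has free $\sig$-facts, a cyclic list of these facts with a pointer to one of them, called its \emph{wish}. The set of all wishes is $W_\ell$.
\item A set $K_\ell\supseteq K_{\ell-1}$ with $|K_\ell|\le\ell r$, and a $k_\ell$-saturated substructure $H_\ell\supseteq K_\ell$ of $M_\ell$ in which $W_\ell$ is canonical over $K_\ell$.
\end{itemize}
At a configuration $(v,\bar d)$ with simulated position $(v,\lambda)$, the invariant is:
\begin{equation}\tag{$*$}
\text{for every $\ell$, the map $j\mapsto d_j$ embeds $([r],\trunc{\lambda}{\ell})$ into $H_\ell$.}
\end{equation}

Suppose that $(*)$ holds for $\ell-1$. To \emph{build $M_\ell$}, start from the substructure $K_{\ell-1}\cup\bar d$ of $H_{\ell-1}$. The visible facts of rank $\ell$ are free in it, and we give them colour $\ell$. Then apply Lemma~\ref{lem:ramsey}(a), and choose the lists and wishes arbitrarily. To \emph{build $H_\ell$}, put $K_\ell=K_{\ell-1}\cup\bar d$ and apply Lemma~\ref{lem:ramsey}(b). This establishes $(*)$ for $\ell$. At the start, Adam builds the whole tower in this way.

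\medskip\noindent\emph{One round.}
Eve plays an action, and the simulated strategy answers with $(v',j)$ and $\lambda'$. If $j\neq0$, Adam loads a datum $d\in H_N\setminus(K_N\cup\bar d)$. Write $\bar d'$ for the new contents of the cells. By saturation, he can choose $d$ so that every fact over $K_N\cup\bar d\cup\{d\}$ that mentions $d$ has the following colour in $H_N$:
\begin{equation}\tag{$**$}
\text{its rank under $\lambda'$ if it is a fact over $\bar d'$, and $\infty$ otherwise.}
\end{equation}
Now $(*)$ holds for $\bar d'$ and $\lambda'$ at every $\ell$ below the level of the step.

Define the \emph{depth} of the round as the least $p\in[N]$ such that $p$ is the level of the step or a fact of $W_p$ has just been emitted. If there is no such $p$, the depth is $\infty$ and the tower is unchanged. Otherwise Adam updates the tower, using $\bar d'$ and $\lambda'$.
\begin{itemize}
\item If $p$ is the level of the step, he rebuilds $M_p,H_p,\dots,M_N,H_N$.
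\item If not, he keeps $M_p$ and advances each pointer of $M_p$ whose wish was just emitted. He then rebuilds $H_p,M_{p+1},\dots,M_N,H_N$.
\end{itemize}
In both cases $(*)$ is restored.

\medskip\noindent\emph{The strategy wins.}
Fix a play. The set $J$ of steps simulated infinitely often is $\ell$-faulty for some $\ell$, with a witness $X=C\uplus X'$. Eventually all steps have level above $\ell$. We use the following observation.

\begin{quote}
If $p\le\ell$, the structure $M_p$ is eventually constant, and it has a violating subset $Y$ all of whose free $\sig$-facts are recurrent, then the limit falsifies $\Phi$.
\end{quote}

Indeed, by $(*)$, all facts emitted late enough are free in $M_p$. So the recurrent $\sig$-facts over $Y$ are exactly the free ones. Thus $\Phi$ fails on $Y\subseteq D$, and $\Phi$ is universal.

\smallskip\noindent\emph{Case 1: infinitely many rounds have depth at most $\ell$.}
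Let $p$ be the least depth that occurs infinitely often. Eventually $M_p$ is never rebuilt, and every round of depth $p$ advances one of its finitely many pointers. Some pointer advances infinitely often, so all facts of its list are recurrent. The observation applies.

\smallskip\noindent\emph{Case 2: eventually all rounds have depth above $\ell$.}
Then $M_\ell$, $W_\ell$, $K_\ell$ and $H_\ell$ are eventually constant, and from then on no fact of $W_\ell$ is emitted.

By (F1), there are arbitrarily late steps at which $\gone(j)$ has rank at most $\ell$ for all $j\in C$. Since levels exceed $\ell$, after such a step the cells of $C$ are never loaded, and the truncated ranks of the atoms over $C$ never change. Identify $C$ with the final contents of these cells. By $(*)$, the structures $X$ and $H_\ell$ agree on $C$. Put $K=K_\ell\cup C$.

By (F2), every other cell is loaded infinitely often. Data loaded late lie outside $K$, so eventually the only elements of $K$ in the cells are those of $C$. Wait further until every cell outside $C$ has been loaded once more. From then on:
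\begin{equation}\tag{$\dagger$}
\text{facts over $K\cup\bar d$ that meet both $K\setminus C$ and $\bar d\setminus C$ are free in $H_\ell$.}
\end{equation}
To see this, take the most recently loaded element of $\bar d\setminus C$ occurring in such a fact. When it was loaded, the other elements of the fact were in $K_N$ or in the cells, and one of them was not in the cells. So $(**)$ made the fact free.

Now form an $\ell$-structure on $K\uplus X'$. Facts over $K$ are coloured as in $H_\ell$, facts over $C\uplus X'$ are coloured as in $X$, and all other facts are free. It has at most $k_\ell$ elements. By saturation, we may assume that it is a substructure of $H_\ell$. In particular, $X$ is now a violating subset of $M_\ell$.

Suppose that $X$ has a free $\sig$-fact. Then it has a wish $g\in W_\ell$. By (F3) and $(*)$, an arbitrarily late round emits a fact $h(g)$, where $h$ embeds $C\cup\el(g)$ into the substructure $\bar d$ of $H_\ell$ and fixes $C$. Extend $h$ by the identity on $K$. By $(\dagger)$ and the choice of colours on $K\uplus X'$, the extension is an embedding of $K\cup\el(g)$ into $H_\ell$.

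The facts $\born(x)$ for $x\in\el(g)$ have finite colours. These are the ranks of $\born$ at different cells, so they are pairwise distinct. Canonicity over $K_\ell\subseteq K$ gives $h(g)\in W_\ell$. This is impossible, since no fact of $W_\ell$ is emitted any more. Hence $X$ has no free $\sig$-fact, and the observation applies to $X$.
\end{proof}

\subsection{The Decision Procedure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (3) implies (1). Also (1) implies (2), because universal sentences pass to substructures. Assume (2). By Proposition~\ref{prop:lift} and determinacy, Eve wins every $G_N$. By Lemma~\ref{lem:policy}, some policy wins every $G_N$, and Lemma~\ref{lem:sound} gives (3). So all three conditions are equivalent to the existence of a policy that wins every $G_N$.

Let $b$ be the largest arity in $\sig^+$ and let $s=|\sig^+|(m+r)^b$. This bounds both $|\At|$ and the number of facts of a witness. A policy has $|V|\cdot2^{O(s\log s)}$ entries. We guess a policy $F$ and check it as follows.

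The policy loses some $G_N$ if and only if there is a finite path consistent with $F$, followed by a loop consistent with $F$ whose set of steps is $\ell$-faulty for some $\ell$. Such a lasso involves finitely many ranks, and only their order matters. We may therefore use rational numbers for ranks, finite colours and $\ell$.

To search for a lasso, choose $\ell$, a witness, and the position $(v^*,\lambda^*)$ at which the loop begins. Then follow the play, remembering the current position $(v,\lambda)$, whether the loop has begun, and which of the at most $1+r+s$ requirements in (F1)--(F3) it has met. Within the loop, only steps of level above $\ell$ are allowed. The search succeeds on returning to $(v^*,\lambda^*)$ with all requirements met.

Increasing bijections of $\mathbb Q$ preserve this process, and two tuples with the same order type are related by such a bijection. So it is enough to remember the joint order type of $\ell$, the colours of the witness, $\lambda^*$ and $\lambda$. This is a reachability problem in a graph with $|V|^2\cdot2^{O(s\log s)}$ nodes. Whether a witness is violating is checked by trying its at most $(m+r)^m$ tuples.

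The size of $V$ is at most exponential. The number $s$ is polynomial for fixed $b$, and at most exponential in general. This gives the upper bounds, and enumerating the policies computes a scheduler. The lower bound is Proposition~\ref{prop:hard}.
\end{proof}

\section{Synthesis of Register Transducers}

Example~\ref{exa:arbiter} shows that stamps cannot always be replaced by finitely many registers. We can decide when they can.

\begin{thm}\label{thm:rt}
For fairness specifications with input-driven outputs and a universal sentence, realisability by a register transducer is decidable. If such a transducer exists, there is one with $|R|+1$ registers.
\end{thm}

\begin{proof}
A \emph{symbolic play} is a play of the arena with the data erased. A \emph{concretisation} of it is a legal choice of the loaded data. Let Eve win a symbolic play if the limits of all its concretisations satisfy $\Phi$.

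This condition is effectively $\omega$-regular. A nondeterministic Muller automaton for its complement tracks at most $m$ distinct data. It records which cells hold them, guesses which loads bring them in, and checks that the recurrent facts over them falsify $\Phi$. Every such guess is concretised by using new data for the other loads. So the symbolic game can be solved, and if Eve wins, she wins with finite memory~\cite{BL69}. We show that she wins exactly when a transducer exists.

A finite-memory winning strategy gives a transducer with $r$ registers, one for each cell. It treats the cells $2,\dots,r$ as empty until their first load. It is correct on inputs that avoid the initial contents of these cells. Any other input can be renamed into one of these by an injection fixing $d_0$. The original limit embeds into the renamed one, so it too satisfies $\Phi$.

Conversely, let a transducer $T$ realise the specification. Eve plays the symbolic game by simulating $T$, using a new datum at each load and keeping $m$ data in reserve. Let $w$ be a concretisation produced in this way. Suppose that the limit of another concretisation $w'$ of the same symbolic play falsifies $\Phi$ on a set $X$ with $|X|\le m$. Let $X_0\subseteq X$ consist of the data that eventually stay in a cell forever, and let $X_1=X\setminus X_0$.

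Choose rounds $t_1<t_2<\cdots$ such that, in $w'$, every recurrent $\sig$-fact over $X$ is emitted in infinitely many of them. Consider the cells that hold elements of $X_1$ in round $t_i$ of $w'$, and let $Y_i$ be the set of their contents in round $t_i$ of $w$. In $w$, a datum that leaves its cell is never input again, and only finitely many data stay forever in the registers of $T$. By taking the $t_i$ large and far apart, we can therefore ensure that all data of $Y_i$ have left both the cells and the registers of $T$ before any datum of a later $Y_{i'}$ is loaded.

Associate a reserved datum with each $x\in X_1$. In $w$, rename each element of each $Y_i$ to the reserved datum of the corresponding $x$. Two data that receive the same name are never present at the same time. So the result is a behaviour of $T$ with the same symbolic play.

In this behaviour, the reserved data in use and the final contents of the cells of $X_0$ form a copy of $X$. A fact over this copy is emitted in a late round only if the corresponding fact over $X$ is emitted in that round of $w'$, and the converse holds in the rounds $t_i$. The two limits thus agree on $X$ and its copy. This contradicts the correctness of $T$, so Eve wins the symbolic game.
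\end{proof}

\section*{Conclusion}

For deterministic register automata with input-driven outputs, synthesis stays decidable under any universal first-order condition on recurrent facts, although the implementations may need unbounded memory. One time stamp per fact is always enough, and every failure of realisability already shows on a finite set of data.

Our conditions only say which facts recur. They do not constrain the order of the events of a client that leaves the registers and returns. We leave open whether decidability extends to arbitrary $\omega$-regular properties of the events of each client. Proposition~\ref{prop:lift} does not apply as it stands, since Adam would need a supply of data in prescribed local states. We also leave open the exact complexity for unbounded arity and the case of ordered data.

\end{document}
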